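# Min-Max $k$-Clustering with Logarithmically Many Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to choose $k$ centers from a finite candidate set so as to meet $M$ budgets at once. Each budget bounds a sum of arbitrary nondecreasing functions of the point-to-center distances, all measured in one metric. Guo and Li reduced distributed $k$-median/means with outliers to such a problem, with logarithmically many truncated metrics, and solved it only in exponential time.

We give a randomized algorithm that, whenever the budgets can be met, opens at most $k$ centers and exceeds no budget by more than a factor $1+\epsilon$, once distances are divided by an absolute constant. Its running time is $(1/\epsilon)^{O(M/\epsilon)}$ times a polynomial. This is polynomial for fixed $\epsilon$ and $M=O(\log n)$. Under the randomized Exponential Time Hypothesis, no algorithm with this guarantee runs in $2^{o(M)}$ times polynomial time.

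As a consequence, min-max and socially fair $k$-median/means with $O(\log n)$ scenarios have polynomial-time $O(1)$-approximations, even if each scenario truncates distances at its own threshold. When each loss is shared by a group of points, the algorithm also has a one-round distributed version whose communication does not depend on the number of outliers.

## 1 Introduction

A clustering often has to satisfy several requirements together. The data may come from several populations, each entitled to a small cost. Different sources may have different amounts of noise, so that each needs its own allowance of outliers. Even a single robust objective can hide many requirements. Guo and Li [16] showed that $k$-median with $z$ outliers amounts to minimizing
$$\sup_{L\ge 0}\Big(\sum_{p}\min\{d(p,C),L\}-zL\Big),$$
and that logarithmically many thresholds $L$ suffice. In their distributed algorithm, the coordinator receives one weighted data set per threshold and must find centers that are good for all of them.

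They identified two obstacles to doing this efficiently. First, they knew no approximation guarantee for the min-max problem when the data sets are truncated at different thresholds. Second, an ordinary approximation ratio would multiply the number of outliers as well as the cost. A ratio of $1+\epsilon$ would be harmless, but $k$-median is APX-hard.

The second obstacle disappears if the constant loss is charged to the *distances* and the budgets lose only $1+\epsilon$. The number of objectives remains a serious difficulty. Even without truncation, the known constant-factor algorithms for $M$ objectives take time $k^{M}$ or more, or time exponential in $k$. This leads to the following question.

*Can we meet logarithmically many arbitrary clustering budgets in polynomial time, with $k$ centers, a constant loss in distance, and a $1+\epsilon$ loss in each budget?*

We show that the answer is yes. The objectives need no convexity, no smoothness and no relation to one another.

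### 1.1 Formulation of Problems

We are given a multiset $P$ of $n$ points, a finite set $F$ of candidate centers at distinct locations, a metric $d$ on $P\cup F$, and an integer $k\ge1$. There are $M$ *scenarios*. Scenario $s$ has a budget $B_s\geq 0$ and, for each $p\in P$, a nondecreasing *loss* $f_{s,p}:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$. The input lists the values of $f_{s,p}$ at $0$ and at the distances from $p$ to $F$. All input numbers are rational, and "poly" denotes a polynomial in the input length.

**Bi-Criteria Approximation.** A nonempty set $C\subseteq F$ with $|C|\le k$ is an *$(\alpha,\beta)$-solution* if
$$\sum_{p\in P}f_{s,p}\big(d(p,C)/\alpha\big)\le\beta B_s\qquad\text{for every }s\in[M].$$
We call $\alpha$ the *dilation*. The instance is *feasible* if it has a $(1,1)$-solution.

The losses $x$ and $x^2$ give $k$-median and $k$-means. The loss $\min\{x,L\}$ gives a truncated metric. The loss $\mathbf 1[x>r_p]$ counts outliers, with a separate radius for each point. A scenario can ignore a point by giving it the zero loss.

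**Distributed Clustering.** We use the coordinator model of [15, 16], in which $P$ is split among $m$ machines. A word holds a point, a distance or a count. The distance between two points can be computed from their descriptions.

### 1.2 Prior Work

For min-max $k$-median, Anthony et al. [3] gave an $O(\log n+\log M)$-approximation. Makarychev and Vakilian [22] obtained $O(\log M/\log\log M)$ for both median and means, under the name *socially fair clustering*. For unrestricted $M$ this matches the hardness result of Bhattacharya et al. [6].

The closest earlier work is that of Ghadiri, Singh and Vempala [12]. They obtain a constant ratio with $k+M$ centers in polynomial time, and with $k$ centers in time $k^M\cdot\mathrm{poly}$ or $n^{O(M^2)}$. Goyal and Jaiswal [13] obtain constant ratios in time exponential in $k$. These results concern powers of the distance.

Colorful $k$-center has one outlier budget per color. It admits constant approximations with exact budgets in time $n^{\mathrm{poly}(M)}$ [2, 19]. With individual radii, Chekuri and Song [10] give a constant approximation that opens $k+2M-1$ centers. Our result is incomparable with these, since it relaxes the budgets slightly.

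Constant approximations are also known for a single objective with outliers [9, 11, 20] and for monotone symmetric norms [8]. In the distributed setting, Guha et al. [15] made the communication independent of $z$ by discarding about $2z$ points, and Guo and Li [16] reduced this to $(1+\epsilon)z$. Grunau and Rozhoň [14] later obtained a polynomial-time $(O(1),1+\epsilon)$-approximation for the single objective $(k,z)$-means, by a route that avoids the min-max problem.

### 1.3 Our Contributions

Throughout, $\epsilon\in(0,1/2]$ and $\alpha=945$. We have not optimized this constant.

**Theorem 1.1.** *There is a randomized algorithm with running time $(1/\epsilon)^{O(M/\epsilon)}\cdot\mathrm{poly}$ that, on every feasible instance, returns an $(\alpha,1+\epsilon)$-solution with probability at least $1/2$. Otherwise it reports failure.*

Appendix A shows that neither relaxation can be dropped. It also shows that the exponent must be linear in $M$, under the randomized Exponential Time Hypothesis (ETH).

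**Corollary 1.2.** *Let $\ell\in\{1,2\}$.*

*(a) For weights $\omega_{s,p}\ge0$ and thresholds $L_s\in(0,\infty]$, the problem*
$$\min_{C\subseteq F,\ |C|\le k}\ \max_{s\in[M]}\ \sum_p\omega_{s,p}\min\{d(p,C),L_s\}^\ell$$
*has a randomized $O(1)$-approximation with running time $2^{O(M)}\cdot\mathrm{poly}$.*

*(b) Suppose each of $G$ possibly overlapping groups of points has its own objective (center, median or means), integer outlier allowance $z_g$ and target cost. Suppose some $k$ centers in $F$ meet all the targets. Then in randomized time $2^{O_\epsilon(G)}\cdot\mathrm{poly}$ we can find $k$ centers that meet every target up to an absolute constant factor, discarding at most $(1+\epsilon)z_g$ points from group $g$.*

To our knowledge, part (a) is new even without truncation: no constant approximation with running time $f(M)\cdot\mathrm{poly}$ was known for any function $f$.

The algorithm relies on a result about multidimensional knapsack. The usual dynamic program for choosing $h$ vectors has $(h/\epsilon)^M$ states. We need $h=\Theta(M/\epsilon)$, and that many states would be superpolynomial at $M=\log n$.

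**Theorem 1.3.** *Given a list of vectors in $\mathbb Q_{\ge0}^M$, suppose some $h$ of them have sum at most $1$ in every coordinate. In time $2^{O(h)}(1/\epsilon)^{O(M)}\cdot\mathrm{poly}$ we can find, with probability at least $1/2$, $h$ of them whose sum is at most $1+\epsilon$ in every coordinate.*

Finally, we return to the distributed setting.

**Theorem 1.4.** *Suppose every scenario applies one common loss to the points of one of $G$ groups. Then the machines can send $O(Gmk\log n/\epsilon)$ words in one round, computed deterministically in polynomial time without knowing the losses or budgets, with the following effect. If some $k$ centers in the ambient metric space meet the budgets, the coordinator finds an $(8\alpha,1+\epsilon)$-solution $C\subseteq P$, with the time bound and success probability of Theorem 1.1.*

We now outline the proof of Theorem 1.1. Linear programming gives a solution $A$ with $k+2M$ centers. As in [12, 21], the task is to remove the surplus. Deleting centers naively adds the cost of an optimum solution to the cost of $A$, which doubles the budgets.

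We first show that either the surplus can be deleted almost for free, or the optimum agrees with $A$ at all but $O(M/\epsilon)$ centers. In the second case we cannot afford to guess the exceptional centers by name. However, the requirements that $A$ misses have bounded total weight in every scenario. Sampling from them therefore locates the exceptions that affect these requirements.

The other exceptions are interchangeable deletions, described only by their cost vectors. Theorem 1.3 finds an equally good set of deletions. After a few more guesses, no single center has much influence on the remaining cost, and a second linear program can be rounded without extra centers.

**Organization.** Section 2 proves Theorem 1.1 from Theorem 1.3, and Section 3 proves Theorem 1.3. Appendix A contains the lower bounds. Appendices B and C prove Corollary 1.2 and Theorem 1.4.

**Notations.** Let $\mathsf{ball}(p,r)=\{c\in F:d(p,c)\le r\}$. Vector inequalities are coordinatewise, $\mathbf 1$ is the all-ones vector, and $\|\cdot\|$ is the $\ell_1$ norm. For a set $S$ we write $y(S)=\sum_{c\in S}y_c$, and similarly for other weights. We fix $\kappa=21$, so that $\alpha=\kappa+2\kappa(\kappa+1)$.

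## 2 Min-Max Clustering Algorithm with $1+\epsilon$ Budget Violation

We first put the losses in a uniform form. A *demand* $e$ has a location $p_e$, a radius $r_e>0$ and a weight $w_e\in\mathbb R_{\ge0}^M$. A set $C$ *$\lambda$-serves* $e$ if $d(p_e,C)\le\lambda r_e$. "Serves" means $1$-serves. Let $\mathsf{cost}_\lambda(C)$ be the total weight of the demands that $C$ does not $\lambda$-serve.

Subtracting constants from the losses and budgets, we may assume $f_{s,p}(0)=0$. For a point $p$, let $0=x_0<x_1<\dots<x_q$ list $0$ and the distances from $p$ to $F$. For each $i<q$, create a demand at $p$ with radius $x_i$ and $s$-th weight $(f_{s,p}(x_{i+1})-f_{s,p}(x_i))/B_s$. By telescoping, the $s$-th coordinate of $\mathsf{cost}_\lambda(C)$ is at least $\sum_pf_{s,p}(d(p,C)/\lambda)/B_s$, with equality for $\lambda=1$.

Two degenerate cases need attention. A zero budget is first replaced by a positive number smaller than half of every positive loss increment. A zero radius is replaced by a positive number smaller than $1/\alpha$ times every positive distance.

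Fix $C^*$ with $1\le|C^*|\le k$ and $\mathsf{cost}_1(C^*)\le\mathbf 1$. We will find $C$ with $|C|\le k$ and $\mathsf{cost}_\alpha(C)\le(1+8\epsilon)\mathbf 1$. Rescaling $\epsilon$ then proves the theorem.

### 2.1 Rounding Fractional Solutions

For $y\in[0,1]^F$, let $F_e=\mathsf{ball}(p_e,r_e)$ and
$$\mathsf{lp}(y)=\sum_ew_e\max\{0,1-y(F_e)\}.$$
The next lemma combines standard filtering with the Beck–Fiala argument [5]. See [4] for that argument under matroid constraints.

**Lemma 2.1.** *Given demands and $y\in[0,1]^F$ with $y(F)\le k$, the following can be computed in polynomial time.*

*(a) A set $A$ with $|A|\le k+2M$ and $\mathsf{cost}_\kappa(A)\le\mathsf{lp}(y)$.*

*(b) A set $C$ with $|C|\le k$ and $\mathsf{cost}_\kappa(C)\le\mathsf{lp}(y)+2\Gamma\mathbf 1$ that $\kappa$-serves every demand with $y(F_e)\ge1$. Here $\Gamma>0$ is any upper bound on the norm of the total weight $\kappa$-served by a single center.*

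*Proof.* We build a laminar family $\mathcal L$, starting from the singletons of $F$. Demand $e$ has level $i$ if $4^{i-1}<r_e\le4^i$. We process the levels in increasing order, maintaining that all sets present before level $i$ have diameter at most $4^i$.

For each demand of level $i$, let $\hat F_e$ be the union of the maximal sets, among those present before level $i$, that meet $F_e$. It lies within $r_e+4^i$ of $p_e$, so its diameter is at most $4^{i+1}$. Scan these demands by decreasing $y(\hat F_e)$. If $\hat F_e$ is disjoint from the sets already added at this level, add it and put $S_e=\hat F_e$. Otherwise let $S_e$ be one of those sets that it meets. In both cases
$$y(S_e)\ge y(F_e),\qquad S_e\subseteq\mathsf{ball}(p_e,r_e+5\cdot4^i)\subseteq\mathsf{ball}(p_e,\kappa r_e).$$

Finally add $F$ to $\mathcal L$, and define
$$Q=\{x\in[0,1]^F:\lfloor y(S)\rfloor\le x(S)\le\lceil y(S)\rceil\ \ \forall S\in\mathcal L\},\qquad\Lambda(x)=\sum_{e:\,y(S_e)<1}w_e(1-x(S_e)).$$
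Then $y\in Q$ and $\Lambda(y)\le\mathsf{lp}(y)$. Every $x\in Q$ has $x(F)\le k$. Its support $\kappa$-serves all demands with $y(S_e)\ge1$, and has $\mathsf{cost}_\kappa$ at most $\Lambda(x)$.

Suppose $x\in Q$ has $\nu$ fractional coordinates. Call $S\in\mathcal L$ *tight* if $x(S)$ is an integer. Removing from each tight set its maximal tight proper subsets gives disjoint sets with integer sums and the same linear span. None of these contains exactly one fractional coordinate. So the tight sets impose at most $\nu/2$ independent equations on the fractional coordinates.

For (a), take a vertex of $Q\cap\{\Lambda(x)\le\Lambda(y)\}$. It has $\nu\le\nu/2+M$, so $\nu\le2M$. Return its support.

For (b), start at $x=y$. The absolute coefficients of any one variable in the $M$ rows of $\Lambda$ sum to at most $\Gamma$. Call a row *active* if its absolute coefficients on the fractional variables sum to more than $2\Gamma$. If $\nu>0$, fewer than $\nu/2$ rows are active. Hence we can move the fractional variables while preserving all tight sets and active rows, until a new set becomes tight. Repeat until $x$ is integral. A row changes only after it becomes inactive, and from then on by at most $2\Gamma$ in total. ∎

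### 2.2 The Main Algorithm

The algorithm begins with a set $A$ obtained from Lemma 2.1(a), with $\mathsf{cost}_\kappa(A)\le\mathbf 1$. The following definitions apply when $|A|>k$.

- $\pi(x)$ is the center of $A$ nearest to $x$, with ties broken in a fixed way, and $\sigma_a=d(a,A\setminus\{a\})$.
- $Z$ is the set of demands that $A$ does not $\kappa$-serve. Thus $w(Z)\le\mathbf 1$.
- $D_a$ is the set of demands $e\notin Z$ with $\pi(p_e)=a$, and $D_a(\rho)=\{e\in D_a:(\kappa+1)r_e<\rho\}$.
- $\bar\rho_a=\sigma_a/(2\kappa)$, and $\rho_a$ is the largest $\rho\le\bar\rho_a$ with $\|w(D_a(\rho))\|\le\epsilon$. The maximum exists because $D_a(\rho)$ is defined by a strict inequality.
- The *cell* of $a$ is $\mathsf{ball}(a,\rho_a)$. The cells are disjoint. $Z_a$ is the set of demands in $Z$ served by some center in the cell of $a$.
- $A_1,A_2$ are the color classes of a proper 2-coloring of a minimum spanning tree of $A$. Each $a$ has a center at distance $\sigma_a$ in the other class.

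Let $N=\lceil7M/\epsilon\rceil$. We use the following procedure.

**Procedure $\mathsf{sample}$.** For $s=1,\dots,M$, make draws from $Z$ for as long as a fair coin shows heads. A draw returns $e$ with probability $w_{e,s}$, and nothing with the remaining probability. Give up if more than $N$ draws are made. Return the set of drawn demands.

Algorithm 1 describes one trial. The trial gives up if any step cannot be carried out.

**Algorithm 1** (one trial)

1. Find $y\in[0,1]^F$ with $y(F)\le k$ and $\mathsf{lp}(y)\le\mathbf 1$. Obtain $A$ from Lemma 2.1(a). If $|A|\le k$, return $A$.
2. For $i=1,2$, maximize $\sum_{a}x_a$ over $x\in[0,1]^{A_i}$ subject to $\sum_ax_a\,w(D_a(\bar\rho_a))\le\epsilon\mathbf 1$. If the optimum is at least $3M$, take an optimal vertex and return $A\setminus\{a:x_a=1\}$.
3. Let $T$ and $T'$ be two independent outputs of $\mathsf{sample}$. Put $K=\{a\in A:Z_a\cap T'\ne\emptyset\}$.
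4. Color each center of $A$ red or blue at random. Give up unless all of $K$ is red. Let $R$ consist of the blue centers and the points $p_e$ for $e\in T$. For red $a$, put
$$\tau_a=d(a,R)/2,\qquad v_a=w(D_a(\tau_a))+w(Z_a).$$
5. Choose $h\in\{0,\dots,N\}$ and $b\in(\epsilon\mathbb Z\cap(0,2])^M$ uniformly at random. Use Theorem 1.3, with coordinates scaled by $b$, to look for $h$ red centers outside $K$ whose vectors $v_a$ sum to at most $(1+\epsilon/2)b$. Let $H$ consist of these centers and $K$.
6. Declare *required* the cells of all $a\in A\setminus H$ and the balls $F_e$ for $e\in T$. Put $Z'=Z$. While there is $c\in F$ such that the set $Y$ of demands in $Z'$ that it $\kappa$-serves has $\|w(Y)\|>\epsilon$, let $\rho$ be a median of the radii in $Y$, weighted by $\|w_e\|$. Toss a fair coin.
   - *Heads:* require $\mathsf{ball}(c,(\kappa+1)\rho)$, and remove $\{e\in Y:r_e\ge\rho\}$ from $Z'$.
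   - *Tails:* remove $\{e\in Y:r_e\le\rho\}$ from $Z'$, and call these demands *abandoned*.
7. Let $E=\bigcup_{a\in A\setminus H}D_a(\rho_a)$. The *residual demands* are those of $Z'$, and those of $E$ with their radii multiplied by $\kappa$. Find $y\in[0,1]^F$ with $y(F)\le k$ and mass at least $1$ on every required ball, such that
$$w(\text{abandoned})+\sum_{a\in H}w(D_a(\tau_a))+\mathsf{lp}_{\rm residual}(y)\le(1+4\epsilon)\mathbf 1.\tag{1}$$
Round $y$ by Lemma 2.1(b), treating the required balls as demands of weight zero. Return the result.

We begin the analysis with three geometric facts.

**Claim 2.2.** *Let $a\in A$ and $\rho\ge0$.*

1. *A center at distance at least $\rho$ from $a$ serves no demand in $D_a(\rho)$.*
2. *If $d(a,C)\le2\kappa\rho$, then $C$ $\alpha$-serves every demand in $D_a\setminus D_a(\rho)$.*
3. *The sets $Z_a$ are pairwise disjoint.*

*Proof.* Every $e\in D_a$ has $d(p_e,a)\le\kappa r_e$. In part 1, the distance from $p_e$ to the center is at least $\rho-\kappa r_e>r_e$. In part 2, $\rho\le(\kappa+1)r_e$, so $d(p_e,C)\le\kappa r_e+2\kappa(\kappa+1)r_e=\alpha r_e$.

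For part 3, a demand $e\in Z_a$ satisfies $\kappa r_e<d(p_e,a)\le r_e+\rho_a$. Hence $d(p_e,a)<2\rho_a<\sigma_a/2$, which forces $a=\pi(p_e)$. ∎

Call $a\in A$ *steady* if its cell contains a center of $C^*$.

**Lemma 2.3.** *A set returned in Step 1 or 2 has at most $k$ centers and $\mathsf{cost}_\alpha$ at most $(1+\epsilon)\mathbf 1$. If neither step returns, at most $N$ centers of $A$ are not steady.*

*Proof.* The statement for Step 1 is immediate. In Step 2, a vertex has at most $M$ fractional coordinates, so at least $2M$ centers are deleted. Each deleted $a$ has a surviving center at distance $\sigma_a=2\kappa\bar\rho_a$. By Claim 2.2(2), deleting it loses only $D_a(\bar\rho_a)$.

Now suppose neither step returns. Let $U=\{a:d(a,C^*)\ge\bar\rho_a\}$. By Claim 2.2(1), $\sum_{a\in U}w(D_a(\bar\rho_a))\le\mathbf 1$. So setting $x_a=\epsilon$ on $U\cap A_i$ is feasible in Step 2, and therefore $|U|<6M/\epsilon$.

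A non-steady $a\notin U$ has $\rho_a<d(a,C^*)<\bar\rho_a$. By the choice of $\rho_a$, the set $D_a(d(a,C^*))$ has weight of norm greater than $\epsilon$, and $C^*$ serves none of it. Since $\|\mathsf{cost}_1(C^*)\|\le M$, there are at most $M/\epsilon$ such centers. ∎

From now on assume that Step 3 is reached. For each steady $a$, fix a *partner* in $C^*$ inside its cell. Call the other centers of $C^*$ *free*. Since $|C^*|<|A|$, there are at most $N$ free centers.

**Lemma 2.4.** *Fix at most $N$ subsets of $Z$, unknown to the algorithm. With probability at least $2^{-M}(\epsilon/2)^N$, the output of $\mathsf{sample}$ lies in their union, and the subsets that it misses have a union of weight at most $\epsilon\mathbf 1$.*

*Proof.* Let $Y$ be the union of the subsets missed so far. Consider the runs in which, while coordinate $s$ is processed, the coin shows heads exactly when $w_s(Y)>\epsilon$, and every draw lands in $Y$. Each such draw, together with its coin, has conditional probability at least $\epsilon/2$. Each hits a new subset, so there are at most $N$ draws. There are $M$ tails. As $Y$ only shrinks, it ends with weight at most $\epsilon\mathbf 1$. ∎

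Apply the lemma to $T$, with one subset for each free center, namely the demands in $Z$ that it serves. Condition on success. Call a free center *pinned* if it serves a demand of $T$, and *loose* otherwise. Then every demand of $T$ is served by a pinned center, and
$$w(\{e\in Z:\text{a loose center serves }e\})\le\epsilon\mathbf 1.\tag{2}$$

Let $H^*$ be the set of non-steady centers of $A$ that are not $\pi(c)$ for any loose $c$. This is the set of deletions that we try to imitate. It has size at most $N$.

Apply the lemma to $T'$ with the subsets $Z_a$, $a\in H^*$, and again condition on success. By Claim 2.2(3),
$$K\subseteq H^*,\qquad\sum_{a\in H^*\setminus K}w(Z_a)\le\epsilon\mathbf 1.\tag{3}$$

**Lemma 2.5.** *With conditional probability $\epsilon^{O(M/\epsilon)}$, Steps 4 and 5 produce $H$ such that $|H|=|H^*|$, every $a\in H^*$ is red with $\tau_a\le d(a,C^*)$, and*
$$\sum_{a\in H}w(D_a(\tau_a))+\sum_{a\in H\setminus K}w(Z_a)\le\sum_{a\in H^*}w(D_a(\tau_a))+3\epsilon\mathbf 1.\tag{4}$$

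*Proof.* Let $a\in H^*$, and let $c$ be its nearest center in $C^*$. If $c$ is a partner or is loose, then $\pi(c)\notin H^*$ and $d(a,\pi(c))\le2d(a,c)$. If $c$ is pinned by $e\in T$, then $\kappa r_e<d(p_e,a)\le r_e+d(a,c)$, so $d(a,p_e)\le2d(a,c)$.

With probability at least $4^{-N}$, all of $H^*$ is red and all the centers $\pi(c)$ just named are blue. (This is random separation [7].) In that event $\tau_a\le d(a,C^*)$ for every $a\in H^*$.

Put $b^*=\sum_{a\in H^*\setminus K}v_a$. By Claim 2.2(1) and (3), $b^*\le(1+\epsilon)\mathbf 1$. With probability at least $(N+1)^{-1}(\epsilon/2)^M$, Step 5 chooses $h=|H^*\setminus K|$ and $b^*\le b\le b^*+\epsilon\mathbf 1$. Theorem 1.3 then succeeds with probability at least $1/2$, giving
$$\sum_{a\in H\setminus K}v_a\le b^*+2\epsilon\mathbf 1.$$
Add $\sum_{a\in K}w(D_a(\tau_a))$ to both sides and use (3) to obtain (4). ∎

Condition on this event as well. The set $H$ may be very different from $H^*$. The next lemma shows that it can still be completed to a good solution.

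**Lemma 2.6.** *With conditional probability at least $2^{-2M/\epsilon}$, the linear program in Step 7 is feasible.*

*Proof.* Let $C'$ consist of:

- all pinned centers;
- the partner of each steady $a\notin H$;
- each non-steady $a\notin H$;
- each steady $a\notin H$ that equals $\pi(c)$ for some loose $c$.

The second and third items together contain at most $|A\setminus H|=|A\setminus H^*|$ centers. This number equals the number of partners plus the number of non-steady centers of the form $\pi(c)$ with $c$ loose. The fourth item contains only steady centers of that form. Hence $|C'|\le|C^*|\le k$. Moreover, $C'$ meets the cell of every $a\notin H$ and serves every demand of $T$.

We now bound the weight that $C'$ misses in $E$ and in $Z$.

Suppose $e\in D_a(\rho_a)\subseteq E$ is not $\kappa$-served by $C'$. Then $a\notin C'$. So $a$ is steady and is not $\pi(c)$ for any loose $c$. If some $c\in C^*$ served $e$, Claim 2.2(1) would put $c$ in the cell of $a$, so that $\pi(c)=a$. Then $c$ would be pinned or be the partner of $a$, and would belong to $C'$. This is a contradiction. Thus $e$ belongs to a steady center and is not served by $C^*$.

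Suppose $e\in Z$ is served by $C^*$ but not by $C'$. Then it is served by a loose center, or by the partner of a steady $a\in H$. In the latter case $a\notin K$ and $e\in Z_a$.

The sets $D_a(\tau_a)$ for $a\in H^*$ are not served by $C^*$. They are disjoint from $Z$ and from the demands of steady centers. Combining these observations with (2) and (4) gives
$$\sum_{a\in H}w(D_a(\tau_a))+w(\{e\in E\text{ not $\kappa$-served by }C'\})+w(\{e\in Z\text{ not served by }C'\})\le(1+4\epsilon)\mathbf 1.$$

Each iteration of Step 6 removes weight of norm at least $\epsilon/2$ from $Z'$. So there are at most $2M/\epsilon$ iterations. With probability at least $2^{-2M/\epsilon}$, each coin shows heads exactly when $C'$ meets $\mathsf{ball}(c,(\kappa+1)\rho)$. Then $C'$ meets every required ball. Every abandoned demand has $d(p_e,C')>(\kappa+1)\rho-\kappa r_e\ge r_e$, so it is not served by $C'$. The indicator vector of $C'$ therefore satisfies (1). ∎

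**Lemma 2.7.** *A set $C$ returned in Step 7 has $|C|\le k$ and $\mathsf{cost}_\alpha(C)\le(1+8\epsilon)\mathbf 1$.*

*Proof.* We check that Lemma 2.1(b) applies with $\Gamma=2\epsilon$. By Step 6, a center $c$ $\kappa$-serves weight of norm at most $\epsilon$ in $Z'$. If it $\kappa$-serves the enlarged version of $e\in D_a(\rho_a)$, then
$$d(c,a)\le\kappa(\kappa+1)r_e<\kappa\rho_a\le\sigma_a/2.$$
So $a=\pi(c)$, and these demands also have weight of norm at most $\epsilon$.

Since $\kappa^2\le\alpha$, the demands in $Z'\cup E$ that $C$ does not $\alpha$-serve weigh at most $\mathsf{lp}_{\rm residual}(y)+4\epsilon\mathbf 1$. It remains to show that $C$ $\alpha$-serves every demand not accounted for in (1). There are three kinds.

- A demand removed on heads has $d(p_e,C)\le\kappa r_e+\kappa(\kappa+1)\rho\le\alpha r_e$.
- For $a\notin H$ we have $d(a,C)\le\kappa\rho_a$. Claim 2.2(2) covers $D_a\setminus D_a(\rho_a)$.
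- For $a\in H$, let $x\in R$ be at distance $2\tau_a$ from $a$. (If $R$ is empty, then $D_a(\tau_a)=D_a$ and there is nothing to prove.) If $x$ is a blue center, then $x\notin H$ and $d(x,C)\le\kappa\rho_x\le\sigma_x\le d(x,a)$. If $x=p_e$ with $e\in T$, then $d(x,C)\le\kappa r_e<d(x,a)$. In both cases $d(a,C)\le4\tau_a$, and Claim 2.2(2) covers $D_a\setminus D_a(\tau_a)$. ∎

By Lemmas 2.3–2.7, a trial never returns a bad set, and it returns a set with probability at least $\epsilon^{O(M/\epsilon)}$. Step 5 takes $2^{O(N)}(1/\epsilon)^{O(M)}\cdot\mathrm{poly}$ time, and the other steps take time polynomial in the input length and $N$. Repeating the trial $(1/\epsilon)^{O(M/\epsilon)}$ times proves Theorem 1.1.

## 3 Selecting Vectors in Single-Exponential Time

In this section we prove Theorem 1.3. Rounding partial sums at every level of a dynamic program accumulates error. Instead we divide an upper bound exactly between two random halves of the solution. The gap between the bound and the true sum is then a martingale, and most coordinates never need more than $O(\log(1/\epsilon))$ bits of precision.

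Assume $h\ge1$ and that $\epsilon$ is a power of $1/2$. Discard the vectors that are not at most $\mathbf 1$, and let $S$ be the promised solution. Powers of two below may have negative exponents.

Give vector $v_j$ a *mass* $\mu_j$, the least power of two that is at least $\max\{\|v_j\|/M,1/h\}$. Then $\mu(S)\le4$. All masses are multiples of $\mu_{\min}$, the least power of two that is at least $1/h$. Put
$$\gamma_i=\epsilon^22^{-18-3i}\qquad(i\ge0).$$
Round each entry of $v_j$ up to a multiple of $\gamma_0\mu_j$. After this rounding, $v(S)\le(1+\epsilon)\mathbf 1$ and $\|v_j\|\le2M\mu_j$.

### 3.1 Labels and Certificates

A *label* is a vector $uY+t\mathbf 1$ in which:

- $u\in[\mu_{\min}/2,4]$ is a power of two;
- $t\in[0,16\epsilon]$ is a multiple of $\epsilon\mu_{\min}$;
- $Y\ge0$ and $\|Y\|\le135M$, and each $Y_s$ is a multiple of $\gamma_{i_s}$, for some integers $i_s\geq0$ with $\sum_si_s\le2M$.

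There are $2^{O(M)}$ choices for the $i_s$ and for the integer parts of the $Y_s$. There are then at most $\gamma_0^{-M}8^{2M}$ choices for the fractional parts. So there are $(1/\epsilon)^{O(M)}h^{O(1)}$ labels, and we can enumerate them.

A *certificate* for a set of vectors is a labeled rooted tree with at most two children per node. Each vector of the set is placed at one node, and each node holds at most one vector. The label of a node must be at least the sum of its children's labels and the vector it holds. In particular, the root label bounds the sum of the set.

**Lemma 3.1.** *Every nonempty $S'\subseteq S$ has a certificate with root label at most $v(S')+8\epsilon\mu(S')\mathbf 1$.*

The theorem follows from this lemma by color-coding [1]. Color the input vectors at random with $h$ colors. With probability at least $e^{-h}$, the vectors of $S$ receive distinct colors.

Compute all pairs $(I,\lambda)$ such that some set with exactly one vector of each color in $I$ has a certificate with root label $\lambda$. Store one such set for each pair. These pairs are obtained by repeatedly combining at most two known pairs and at most one further vector, with disjoint colors. The time is polynomial in the input length, $2^h$ and the number of labels.

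By Lemma 3.1, we find $h$ distinct vectors with sum at most $(1+33\epsilon)\mathbf 1$. Repeating $O(e^h)$ times and rescaling $\epsilon$ proves Theorem 1.3.

### 3.2 Constructing a Certificate

*Proof of Lemma 3.1.* We use induction on $\mu(S')$. Let $u$ be the power of two with $\mu(S')\le u<2\mu(S')$, and put $u_q=u2^{-q}$.

We build a random binary tree. A node at depth $q$ receives a set of vectors, each of mass at most $u_q$. Let $X$ be their sum divided by $u_q$, and let $W$ be their total mass divided by $u_q$. The node also carries a vector $Y$ and a *phase* $i_s$ for each coordinate $s$. The root receives $S'$ and has all phases zero. Its $Y$ is $X+\epsilon\mathbf 1$, rounded up to multiples of $\gamma_0$.

A node is *bad* if $W>33$ or $\sum_si_s>M$. Bad nodes and nodes with no vectors are leaves. At every other node we do the following.

1. *Peel.* Remove each vector of mass exactly $u_q$, subtracting $v_j/u_q$ from both $X$ and $Y$. Its entries are multiples of $\gamma_0$.
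2. *Split.* Give the remaining vectors independent random signs, and send the two sign classes to two children. With $\xi=\sum_j\pm v_j/u_q$, the children have normalized sums $X\pm\xi$. Round each $\xi_s$ toward zero to a multiple $\tilde\xi_s$ of $\gamma_{i_s}$. Give the children the vectors $Y\pm\tilde\xi$.
3. *Update phases.* In each child, increase $i_s$ by one if $Y_s-X_s$ differs from its value at the start of the current phase by more than $\epsilon2^{-i_s-2}$.

The tree is finite, because every vector is peeled by the depth at which $u_q$ equals its mass.

During phase $i$, the gap $Y_s-X_s$ moves by at most $\epsilon2^{-i-2}+\gamma_i\le\epsilon2^{-i-1}$ from its starting value. Summing over the phases shows that always
$$0\le Y-X\le3\epsilon\mathbf 1.$$
Each $Y_s$ remains a multiple of $\gamma_{i_s}$. The root is not bad, and every other node has a parent that is not bad. So every node has $W\le66$ and $\sum_si_s\le2M$. Consequently $\|Y\|\le2MW+3M\le135M$.

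We claim that the expected total mass in bad nodes is less than $u/4$. Follow a random path from the root, choosing each child with a fair coin. A fixed vector is present in the depth-$q$ node of this path with probability at most $2^{-q}=u_q/u$.

First consider $W$. It starts at most $1$, decreases when vectors are peeled, and otherwise changes by symmetric increments $\sum_j\pm\mu_j/u_q$. The total variance of these increments is at most
$$\sum_{j\in S'}\ \sum_{q:\,u_q\ge2\mu_j}\frac{u_q}{u}\cdot\frac{\mu_j^2}{u_q^2}\le\frac{\mu(S')}u\le1.$$
By Kolmogorov's maximal inequality for martingales, $W$ ever exceeds $33$ with probability at most $2^{-10}$.

Next fix a coordinate $s$ and a phase $i$. The changes in $Y_s-X_s$ during that phase are symmetric, and have magnitude at most $\min\{|\xi_s|,\gamma_i\}$. Given the current node,
$$\mathbb E\min\{\xi_s^2,\gamma_i^2\}\le\sum_{j\text{ in the node}}\min\{v_{j,s}^2/u_q^2,\ \gamma_i^2\}.$$
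Indeed, this is trivial if some term on the right equals $\gamma_i^2$, and otherwise the right side is at least $\mathbb E\,\xi_s^2$. So the total variance during the phase is at most
$$\frac1u\sum_{j\in S'}\sum_q\min\{v_{j,s}^2/u_q,\ \gamma_i^2u_q\}\le\frac{4\gamma_i\,v_s(S')}{u}.$$
Here the inner sum splits into two geometric series, each with largest term at most $\gamma_iv_{j,s}$.

By the maximal inequality, coordinate $s$ completes phase $i$ with probability at most $2^{-12-i}v_s(S')/u$. Since $\|v(S')\|\le2Mu$, the expected number of completed phases, over all coordinates, is at most $2^{-10}M$. Thus $\sum_si_s$ ever exceeds $M$ with probability at most $2^{-10}$.

The path therefore ends at a bad node with probability at most $2^{-9}$. A node at depth $q$ is reached with probability $2^{-q}$ and has mass $uW2^{-q}$. So the expected total mass in bad nodes is at most $66\cdot2^{-9}u<u/4$, as claimed.

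Fix an outcome in which the bad nodes have total mass at most $\mu(S')/2$. For each bad node with a nonempty set $S''$, attach the certificate for $S''$ given by induction as its only child. Replace the peeling at each node by a path that holds one peeled vector per step.

Label each node of our tree by $u_qY+t\mathbf 1$, where $t$ is $8\epsilon$ times the total mass of the bad nodes in its subtree. These are labels as defined above. The certificate inequality holds with equality at peeling and splitting steps. It holds at bad nodes because $u_qY\ge v(S'')$. Finally, the root label is at most
$$v(S')+2\epsilon u\mathbf 1+4\epsilon\mu(S')\mathbf 1\le v(S')+8\epsilon\mu(S')\mathbf 1.\qquad∎$$

## 4 Conclusion

For fixed $\epsilon$, any $O(\log n)$ jointly feasible budgets on monotone losses of one metric can be met in randomized polynomial time, with $k$ centers, constant dilation and violation $1+\epsilon$. This includes the coordinator's problem in [16] when the aspect ratio is polynomial, with a constant loss in distance in place of their $1+\epsilon$.

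The constants are large, and we have not evaluated the algorithm experimentally. The best possible dilation lies between $3$ and $945$, and determining it is the main remaining question. We also do not know the best dependence on $\epsilon$.

## A Necessity of the Relaxations and of Exponential Dependence on $M$

The reductions below are of a standard kind. Fix any dilation $\lambda\ge1$.

**The running time.** Under randomized ETH, Independent Set on graphs with $M$ edges and no isolated vertices cannot be solved in time $2^{o(M)}$ [18]. Given such a graph and a target size $h<n$, let $P=F$ be its $n$ vertices, with all distances equal to $1$. Let $k=n-h$.

Each edge is a scenario with loss $\min\{x,1/\lambda\}$ on its two endpoints and budget $1/\lambda$. An independent set of size $h$ gives a $(1,1)$-solution, namely its complement. Conversely, the complement of any $(\lambda,\beta)$-solution with $\beta<2$ is an independent set of size at least $h$. So for $\beta<2$ there is no $2^{o(M)}\cdot\mathrm{poly}$ algorithm, even for truncated $k$-median losses.

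**The budgets.** It is NP-hard to decide whether exactly $h$ of the integers $a_1,\dots,a_n\in[0,J]$, given in binary, sum to a target $t$. Use the same metric and $k=n-h$. Take two scenarios, with losses $a_p\mathbf 1[x>0]$ and $(J-a_p)\mathbf 1[x>0]$ and budgets $t$ and $hJ-t$. A set of at most $k$ centers meets both budgets exactly when its complement has size $h$ and sum $t$. Dilation does not change these losses. So finding a $(\lambda,1)$-solution is NP-hard already for $M=2$.

**The distances.** One scenario with loss $\mathbf 1[x>r]$ and budget zero is the $k$-supplier problem. For this problem, any constant dilation below $3$ is NP-hard [17], whatever the value of $\beta$.

## B Truncated Metrics and $(k,z)$-Center/Median/Means

We prove Corollary 1.2.

**Part (a).** Use the losses $\omega_{s,p}\min\{x,L_s\}^\ell$, the value $\epsilon=1/2$ and a common budget $B$. Try $B=0$ and the polynomially many relevant powers of two, and keep the best output. Since $\min\{x,L\}\le\alpha\min\{x/\alpha,L\}$, the ratio is at most $3\alpha^\ell$.

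**Part (b).** Consider a group with allowance $z$ and target $B$. For the center objective, use the loss $\mathbf 1[x>B]$ with budget $z$. The same choice works for median and means when $B=0$. When $z=0$, use the loss $x^\ell$ with budget $B$.

In the remaining case we follow the reformulation of Guo and Li [16]. For $0\le i\le I=\lceil\log_2(1/\epsilon)\rceil$, put $\theta_i=2^iB/z$. Create a scenario with loss $\min\{x^\ell,\theta_i\}$ on the group and budget $B+z\theta_i$. The promised centers meet these budgets.

Let $C$ be the output of Theorem 1.1, and let $x_p=(d(p,C)/\alpha)^\ell$. With sums taken over the group, define
$$\phi(\theta)=\sum_p\min\{x_p,\theta\}-(1+\epsilon)z\theta.$$
Then $\phi(\theta_i)\le2B$. Since $\phi$ is concave and $\phi(0)=0$, we have $\phi(\theta)\le2B\theta/\theta_i$ for $\theta\ge\theta_i$. For $\theta\le\theta_0$ we have $\phi(\theta)\le\sum_p\min\{x_p,\theta_0\}\le4B$. Together these give
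$$\phi(\theta)\le4B+2\epsilon z\theta\qquad\text{for all }\theta\ge0.$$

Discard the $z'=\lfloor(1+6\epsilon)z\rfloor$ largest values $x_p$. If any values remain, let $V$ be their sum and $\theta\le V$ their maximum. Then
$$V=\sum_p\min\{x_p,\theta\}-z'\theta\le4B+\big((1+3\epsilon)z-z'\big)\theta.$$
The coefficient of $\theta$ is at most $\min\{3\epsilon z,1-3\epsilon z\}\le1/2$. Hence $V\le8B$, and the group's cost is at most $8\alpha^\ell B$. There are $O(G\log(1/\epsilon))$ scenarios in total. Rescaling $\epsilon$ finishes the proof. ∎

## C The Distributed Algorithm

We prove Theorem 1.4. The summary is a version of the aggregation procedure of [16] that needs no guessed radius. It is also related to successive sampling [23].

Each machine treats each of its groups separately. Starting with the set $U$ of its points in the group, it repeats the following until $U$ is empty.

1. Find the least $\rho$ such that some $q\in U$ has at least $\epsilon|U|/k$ points of $U$ within distance $\rho$.
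2. Remove all points within distance $\rho$ of $q$ from $U$. Send the triple $(q,\rho,t)$, where $t$ is the number of points removed.

Each iteration shrinks $U$ by a factor of at most $1-\epsilon/k$, so there are $O(k\log n/\epsilon)$ triples. This gives the communication bound.

Let $F$ be the set of all transmitted points. For a point $p$ represented by $(q,\rho,t)$, put $\hat d(p,C)=\rho+d(q,C)$. Then $\hat d(p,C)\ge d(p,C)$. Let $C^*$ be the promised centers, and obtain $C^\circ$ by moving each of them to its nearest point of $F$.

**Lemma C.1.** *For each group on each machine, and every $r\ge0$,*
$$|\{p:\hat d(p,C^\circ)>8r\}|\le\frac{|\{p:d(p,C^*)>r\}|}{1-\epsilon}.$$

*Proof.* Let $U$ be the remaining set at the first iteration with $\rho>2r$, or the empty set if there is no such iteration. A ball of radius $r$ contains at most $\epsilon|U|/k$ points of $U$, since otherwise that iteration would have $\rho\le2r$. So at least $(1-\epsilon)|U|$ points of $U$ are farther than $r$ from $C^*$.

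A point $p\notin U$ has $\rho\le2r$. If also $d(p,C^*)\le r$, then $d(q,C^*)\le3r$ and $d(q,C^\circ)\le6r$. Hence $\hat d(p,C^\circ)\le8r$. So the left side is at most $|U|$ plus the number of points outside $U$ that are farther than $r$ from $C^*$. The lemma follows. ∎

Since the sets are finite, the lemma also holds with both "$>$" replaced by "$\ge$". Integrating over the level sets of the loss $f_s$ of scenario $s$, and summing over the machines, gives
$$\sum_pf_s\big(\hat d(p,C^\circ)/8\big)\le\frac{B_s}{1-\epsilon},$$
where the sum is over the scenario's group.

The coordinator creates one point at $q$ for each triple $(q,\rho,t)$. In each scenario of the corresponding group, this point has loss $x\mapsto t\,f_s((\rho+x)/8)$. The budgets are $B_s/(1-\epsilon)$. The set $C^\circ$ shows that this instance is feasible.

Let $C$ be the output of Theorem 1.1. Since $(\rho+d(q,C)/\alpha)/8\ge d(p,C)/(8\alpha)$, we get
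$$\sum_pf_s\Big(\frac{d(p,C)}{8\alpha}\Big)\le\frac{1+\epsilon}{1-\epsilon}B_s\qquad\text{for every }s.$$
Rescaling $\epsilon$ proves Theorem 1.4. The scenarios of Corollary 1.2(b) have the required form, so that result also holds in the distributed setting, with the same communication cost. ∎
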